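# FIXED BATCHES CAN MULTIPLY VERIFIER CALLS: SQUARE-ROOT AND CUBE-ROOT LAWS FOR CERTIFIED WEIGHTED VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weighted vote over $K$ responses can often be decided before every response is scored. Batch-preserving execution does this with batches fixed in advance. We determine what that restriction costs when each batch of at most $b$ responses counts as one call. For every answer histogram, an explicit formula gives the optimal competitive ratio up to absolute constants, measured against the shortest certificate that reads each answer's responses in order. A deterministic policy attains it, and the lower bound holds even with randomization and error probability $1/3$. The worst histogram gives $\Theta(\min\{K/b,\sqrt b\})$. For i.i.d. answers, the worst expected ratio is $\Theta(\min\{K/b,(b\Lambda)^{1/3},\sqrt b\})$, where $\Lambda=\max\{1,\ln(K/b^{4/3})\}$. If answer–score pairs are i.i.d. and $b^{4/3}\le K\le b^{O(1)}$, the worst-case loss for exact policies against free regrouping is $b^{1/3}$, up to logarithmic factors and an additive constant. Source-order batches can lose order $b$. For an imposed partition and scores exchangeable within answers, the best worst-case ratio against a distribution-aware exact policy lies between orders $\log b/\log\log b$ and $\log b$.

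## 1 INTRODUCTION

Weighted self-consistency samples responses, scores them with a verifier, and returns the answer with the largest total (Uesato et al., 2022; Wang et al., 2023). Anonymous (2027) characterize when a subset of the scores already determines this decision. They also observe that moving a response to another batch can change its score and the selected answer. Their implementation therefore declares a partition first and skips whole blocks, reducing verifier time by 51–70%. It carries no competitive guarantee for either the query order or the partition.

How far can these savings be improved? A policy that forms new batches can concentrate on the answers that remain competitive. A fixed partition must be chosen before those answers are known. Mixing many answers in each block wastes calls when few survive their first scores. Keeping answers separate wastes calls when one score would eliminate each.

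Our central result resolves this tradeoff for every answer histogram, up to absolute constants (Theorem 1). The benchmark is the shortest certificate made of an initial segment of each answer's responses. Maximizing over histograms gives a square-root law in the batch size. Sampling fluctuations lower the exponent to one third for i.i.d. answers and polynomial budgets $K\ge b^{4/3}$ (Theorem 2). That exponent persists for exact policies when the scores are sampled with the answers (Theorem 3).

We also address the two design choices in the existing implementation. Its largest-upper query order can be a factor $K$ from optimal (Proposition 1), and its source-order partition can lose order $b$ under every query order (Theorem 3). When the partition cannot be changed and scores are exchangeable within answers, a different order is within $O(\log b)$ of the best exact policy on that partition (Theorem 4).

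## 2 FRAMEWORK

**Pools, certificates, and tie policy.** A pool has $K$ responses, some of which may abstain. The others form $M\ge2$ known answer categories of sizes $N_1\ge\dots\ge N_M$, with equal sizes numbered by first occurrence. Each eligible response has a hidden score in $[0,1]$. The largest category sum wins. Positive ties follow first occurrence, and category 1 wins if every sum is zero.

We compare numbers attached to categories by an order $\succ$. The larger number is higher. Positive ties follow first occurrence, and ties at zero follow the numbering. Let $L_c$ be the revealed sum in category $c$, and let $U_c$ be $L_c$ plus its number of unscored responses. Proposition 6 of Anonymous (2027) says that the revealed scores determine winner $a$ exactly when

$$L_a\succ U_c\qquad\text{for every }c\ne a.\tag{1}$$

We call such a set of scores a *certificate*.

**Two execution contracts.** Fix an integer $1\le b\le K$. One call reveals at most $b$ scores, and cost is the number of calls.

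- A *fixed-batch* policy sees the answers, partitions the responses into blocks of size at most $b$, and then opens blocks adaptively.
- A *regrouping* policy may form each batch after seeing earlier scores.

Either may be randomized. A policy is *exact* if it stops only with a certificate. It has *bounded error* if it returns the winner with probability at least $2/3$ on every score vector.

Comparisons between contracts use one score vector for both. The lower bounds therefore apply even to a verifier that happens to ignore batch context.

**Prefix witnesses.** A *prefix witness* is a certificate containing the first $k_c$ responses of each category $c$, in source order. Put

$$W=\min\sum_c k_c,\qquad \omega=\lceil W/b\rceil,$$

where the minimum is over prefix witnesses. The *competitive ratio* of a policy on a pool is the supremum, over score vectors, of its expected cost divided by $\omega$.

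Scores are *exchangeable within categories* if, given the answers and any imposed partition, their joint law is invariant under permutations inside each category. This includes i.i.d. answer–score pairs. For such scores, knowing the law does not let an exact policy beat the prefix benchmark in expectation.

**Lemma 1** (Prefix replay)**.** *Suppose scores are exchangeable within categories. The law of a policy's transcript is unchanged if its $i$th request from each category receives that category's $i$th score. Consequently, every exact policy has expected cost at least $\mathbb E\omega$.*

*Proof.* Condition on the score multisets and the policy's random seed. Under either scheme, each request returns a uniform draw from the unused part of the relevant multiset. In the replay, an exact policy ends with a prefix witness. □

### 2.1 From single queries to fixed batches

The *largest-upper* rule of Anonymous (2027) scores the first unscored response in the category with highest $U_c$.

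**Proposition 1** (Single-response queries)**.** *Let $b=1$. For every $K\ge3$, largest-upper can use $K$ queries when $W=1$, even with constant scores within categories. The top-two rule of Section 3 always uses at most $2W$. No deterministic exact policy guarantees a smaller factor, even with an additive constant.*

The factor two follows from the classical witness-set method (Bruce et al., 2005); Appendix A gives the details. Batches introduce a second obstruction, which depends on the histogram. For $2\le j\le M$, define

$$D_j=b+N_j+\sum_{c=2}^j(N_c-N_j+1),\qquad
\gamma_j=\min\left\{\frac{jN_j}{D_j},\sqrt{\frac{jb}{D_j}}\right\},$$

$$\Gamma=\max\{1,\gamma_2,\dots,\gamma_M\}.\tag{2}$$

Here $D_j-b$ is the work needed when favorable scores quickly eliminate categories $2,\dots,j$. Since $D_j\ge\max\{b,j\}$ and $jN_j\le K$,

$$\Gamma\le\min\{K/b,\sqrt b,\sqrt M\}.\tag{3}$$

Throughout, $C$ and $\kappa$ denote positive absolute constants that may change between occurrences.

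**Theorem 1** (Optimal ratio for every histogram)**.** *Fix any pool and batch size.*

*(a) The deterministic, exact, fixed-batch policy of Section 3 costs at most $26\Gamma\omega$ on every score vector.*

*(b) There are a distribution of score vectors and a deterministic exact regrouping policy, with cost $T\ge\omega$, such that every bounded-error fixed-batch policy has expected cost at least $\kappa\Gamma\,\mathbb ET$.*

*Hence the optimal fixed-batch competitive ratio is $\Theta(\Gamma)$, with or without randomization and error.*

For the lower bound, hide a few strong competitors among many weak ones. A first pass exposes them, and one regrouping packs their responses efficiently. No partition chosen beforehand concentrates those responses in few blocks. Appendix B proves both parts.

## 3 SCORING PROTOCOL

**Head–tail layout.** Set $t=\lceil b/\Gamma\rceil$. The *head* of category $c$ consists of its first $\min\{N_c,t\}$ responses, and its *tail* consists of the rest. List the heads of categories $1,\dots,M$, followed by their tails, keeping source order within each. Cut this list into consecutive blocks of size $b$. Only the last block can be incomplete, so the layout adds no calls to full scoring.

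**Top-two rule.** In each round, take the two categories with highest upper bounds. Find the first unscored response of each, if one exists, and open the blocks containing them. Stop when (1) holds.

The *head–tail policy* combines this layout with this rule. It needs no score model. Theorem 1(a) also applies to context-dependent verifiers, with $W$ computed from the scores that this partition produces.

## 4 RESULTS

### 4.1 Sampling changes the exponent

For pools with fewer than two categories, set $\Gamma=1$ and $W=0$. Define

$$\Lambda=\max\{1,\ln(K/b^{4/3})\},\qquad
\Phi=\min\{K/b,\ (b\Lambda)^{1/3},\ \sqrt b\}.$$

**Theorem 2** (Square-root and cube-root laws)**.** *Uniformly over $1\le b\le K$:*

*(a) The maximum of $\Gamma$ over pools is $\Theta(\min\{K/b,\sqrt b\})$.*

*(b) If answers are i.i.d. on a countable set, with abstention allowed, the supremum of $\mathbb E\Gamma$ over answer distributions is $\Theta(\Phi)$.*

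The worst pools contain many categories of equal size. Sampled counts near $N$ instead differ by about $\sqrt N$. A weak competitor then needs about $\sqrt N$ scores under any contract, which limits the advantage of regrouping to about $\min\{\sqrt N,b/N\}$. This is largest at $N=b^{2/3}$.

Very large pools contain more tightly clustered counts in their upper tails. That accounts for $\Lambda$, and restores the square root once $\ln K$ has order $\sqrt b$. Appendix C proves the bounds.

### 4.2 The cube root survives i.i.d. scores

Theorem 2 allows the scores to be chosen after the answers. Now suppose the $K$ answer–score pairs are i.i.d. from a law $P$. Let $\mathrm{OPT}(P)$ be the least expected cost of an exact regrouping policy that knows $P$.

**Theorem 3** (I.i.d. responses)**.** *Let $b$ be sufficiently large and $K\ge b^{4/3}$.*

*(a) For every $P$, the head–tail policy has expected cost at most $C(b\ln K)^{1/3}\,\mathrm{OPT}(P)+2$.*

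*(b) There is a finite mixture of such problems on which one exact regrouping policy has expected cost $O(1)$, while every exact fixed-batch policy has expected cost at least $\kappa(b/\ln b)^{1/3}$. This holds even if the mixture is known.*

*(c) For $K=b^2$, there is a law with $\mathrm{OPT}(P)=O(1)$ on which every exact fixed-batch policy whose partition is independent of the answers has expected cost at least $b/24$.*

Part (b) uses only three score values. Part (c) has no abstentions, so it covers the source-order blocks of Anonymous (2027). It also covers their length-sorted blocks when lengths are independent of answers. On that example, those partitions need a constant fraction of full scoring, while the head–tail policy needs a vanishing fraction. Appendix D contains the proofs.

### 4.3 Query order on an imposed partition

A serving system may dictate the blocks. The relevant comparison is then with the best use of those same blocks.

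**Theorem 4** (Imposed partitions)**.**

*(a) There is a deterministic exact policy with the following guarantee. For every partition into blocks of size at most $b$, and every score law exchangeable within categories, its expected cost is at most $C\ln(2b)$ times that of the best exact policy that knows the law and uses the same partition.*

*(b) For all sufficiently large $b$, there are a pool and partition on which no exact policy, even randomized, guarantees a factor below $\kappa\ln b/\ln\ln b$. This holds for independent binary scores that are identically distributed within each category.*

The policy does not know which categories still need scores. It does know that, apart from the winner, they form an initial segment of the upper-bound ranking. Choosing the block whose $g$th highest response ranks highest then imitates greedy covering. Appendix E handles the winner and blocks with repeated categories.

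## 5 RELATED WORK

Anonymous (2027) supply the certificate and the batch-preserving contract, building on bound-based aggregation (Fagin et al., 2002). Their hindsight witness may pick the most useful scores within each category. For unrestricted benchmarks of that kind, selecting among uncertain sums has worst-case ratio linear in the set size (Erlebach et al., 2016). Megow & Schlöter (2023) obtain ratio $2/\tau$ for disjoint sets when each value falls in a specified half of its interval with probability at least $\tau$. Their task also asks for the optimal value. Both works query single values.

Prefix benchmarks appear in sorted-access aggregation and in Yu et al. (2026), who obtain a ratio below two for certifying high-coverage conformal thresholds. Lemma 1 follows the order-oblivious viewpoint of Afshani et al. (2017). Erlebach et al. (2021) study parallel uncertainty queries with freely formed batches. Narayanan et al. (2024) study estimation from given blocks, and indexability theory studies layouts for known query workloads (Hellerstein et al., 1997). Here the layout must support a certificate that is discovered adaptively. We know of no earlier bounds for this choice.

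Theorem 4 combines successive halving (Karnin et al., 2013), greedy multicover (Dobson, 1982), and the stable-lottery argument of Jiang et al. (2020). Lemma 5 below is a weak form of known committee results; Charikar et al. (2025) give a stronger one. The lower-bound blocks adapt the geometric machine speeds of Shmoys et al. (1995).

## 6 DISCUSSION AND CONCLUSIONS

The answer histogram determines, up to constants and before any scoring, the worst-case overhead of fixed batches against prefix witnesses. A two-part layout attains that overhead. In the hard examples, a single regrouping removes it.

Our cost model treats full and partial batches alike. It does not measure tokens, padding, or generation, and we report no timing experiment. At the batch size $b=4$ used by Anonymous (2027), Eq. 3 gives $\Gamma\le2$. The separations concern larger batches, and the constants are not optimized.

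Theorems 1 and 2 are tight up to constants. Theorem 3 leaves a logarithmic gap for polynomial budgets, and Theorem 4 leaves a factor $\ln\ln b$. The policy of Theorem 4 is not claimed to run in polynomial time, and its lower bound uses pools of superpolynomial size in $b$.

## A Top-Two Queries

**Lemma 2** (Witness blocks)**.** *For any partition and any prefix witness, the top-two rule opens at most twice as many blocks as meet the witness.*

*Proof.* Let $a$ be the winner and $\theta$ its sum within the witness, attached to $a$ for tie-breaking. Consider a round that starts without a certificate.

Suppose some $c\ne a$ has $U_c\succ\theta$. The highest such category is among the top two. Its witness prefix is incomplete, so its first unscored response belongs to the witness.

Otherwise $a$ has the highest upper bound. Since (1) fails, $L_a<\theta$, and the first unscored response of $a$ belongs to the witness. Each round therefore opens a new witness block. □

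*Proof of Proposition 1.* Give category 1 exactly $K-1$ responses of score $1/K$, and add a singleton of score zero. Scoring the singleton is a certificate, so $W=1$. However, $L_1<1<U_1$ until category 1 is exhausted. Largest-upper scores all of category 1 and then the singleton.

Lemma 2 gives the upper bound $2W$.

For the lower bound, take a first-occurring category of size $n$ and $n$ singletons. Answer zero until the policy asks for the last response in one of these two groups.

- If category 1 is exhausted first, make every score zero. The policy must also score every singleton, and the singletons alone form a witness.
- If the singletons are exhausted first, give the last one score one. In category 1, give score one only to the last response requested. The policy must exhaust that category, which alone forms a witness by tie priority.

In both cases the cost is $2n$ and $W\le n$. □

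## B The Histogram Formula

### B.1 Proof of Theorem 1(a)

By (3), $t\le b$ and $t\le2b/\Gamma$. For every $j\ge2$, definition (2) gives either $jN_j\le\Gamma D_j$ or $jb\le\Gamma^2D_j$. In both cases,

$$j\min\{N_j,t\}\le2\Gamma D_j.\tag{4}$$

Fix a minimum prefix witness $(k_c)$, with winner $a$ and winning partial sum $\theta$. By minimality, a category $c\ne a$ has $k_c>0$ exactly when $N_c\succ\theta$. These categories and $a$ form an initial segment $\{1,\dots,j\}$.

**Heads.** If $j=1$, the relevant head lies in one block. If $j\ge2$, then $\theta\le N_j$, $k_a\ge\theta$, and $k_c\ge N_c-\theta$ for the other $c\le j$. Hence

$$W\ge\sum_{c\le j,\ c\ne a}N_c-(j-2)\theta
\ge N_j+\sum_{c=2}^j(N_c-N_j).$$

Also $W\ge j-1$, so $D_j\le b+2W\le3b\omega$. By (4), the first $j$ heads have total length at most

$$t+\sum_{c=2}^j\bigl(\min\{N_j,t\}+N_c-N_j\bigr)
\le D_j+2\Gamma D_j\le9\Gamma b\omega.$$

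They begin the list, so they meet at most $10\Gamma\omega$ blocks.

**Tails.** If $k_c>t$, the witness uses an interval of length $k_c-t$ in the tail of $c$. This interval meets at most $k_c/b+2\le3k_c/t$ blocks. All such intervals meet at most $3W/t\le3\Gamma\omega$ blocks.

The witness thus meets at most $13\Gamma\omega$ blocks. Lemma 2 completes the proof. □

### B.2 Hidden groups are spread across blocks

**Lemma 3** (Dilution)**.** *Divide $n$ responses into groups of size at most $d$, and mark each group independently with probability $q>0$. Take a partition into blocks of size at most $b$, independent of the marks. Let $\mathcal Q$ be any random family of these blocks, possibly depending on the marks. If it contains at least $\alpha qn$ marked responses in expectation, then*

$$\mathbb E|\mathcal Q|\ge\frac{\alpha^2qn}{d+qb}.$$

*Proof.* Condition on the partition. If block $S$ contains $n_S$ of the $n$ responses, its marked count $X_S$ has mean $qn_S$ and variance at most $qdn_S$. Therefore $\mathbb E\sum_SX_S^2\le qn(d+qb)$. Cauchy–Schwarz gives

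$$(\alpha qn)^2\le\Bigl(\mathbb E\sum_{S\in\mathcal Q}X_S\Bigr)^2
\le\mathbb E|\mathcal Q|\;qn(d+qb).\qquad\square$$

### B.3 Proof of Theorem 1(b)

If changing one score changes the winner, a bounded-error policy reveals that score with probability at least $1/3$. Indeed, its runs on the two vectors agree until that score is revealed.

Suppose first that $\Gamma=1$. Use the all-zero vector. Raising any of the $n_0$ scores outside category 1 changes the winner, so the expected cost is at least $\max\{1,n_0/b\}/3$. Scoring those responses gives a prefix witness in $T=\lceil n_0/b\rceil$ calls. This proves the claim in that case.

**Parameters.** Suppose $\Gamma>1$, and let $j$ be the largest index with $\gamma_j=\Gamma$. If $N_{j+1}=N_j$, then $D_{j+1}=D_j+1$, which would give $\gamma_{j+1}\ge\gamma_j$. Thus all later categories are strictly smaller. Put

$$N=N_j,\quad D=D_j,\quad d=\lceil\Gamma D/j\rceil,\quad q=1/\Gamma,\quad n=(j-1)d.$$

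The inequalities $\Gamma\le jN/D$, $\Gamma^2\le jb/D$, and $D\ge j$ give

$$d\le N,\qquad d\le2\Gamma D/j\le2b/\Gamma,\qquad D/2\le qn\le2D.\tag{5}$$

**Scores.** Category 1 has $N-1$ ones, then $1/2$, then zeros. Mark each category $2,\dots,j$ independently with probability $q$. Its *window* is the set of positions $N_c-N+1,\dots,N_c-N+d$.

A marked category starts with $N_c-N$ zeros. Its remaining scores are ones, except for one zero at an independent uniform position in its window. All other scores in the pool are zero. Category 1 wins with total $N-1/2$, and each marked category totals $N-1$.

**Regrouping cost.** Score the first $N$ responses of category 1 and the first $N_c-N+1$ responses of each category $2,\dots,j$. These are $D-b$ responses. Then finish the windows of the categories not yet eliminated, all of which are marked. This yields a prefix witness, with

$$\mathbb ET\le D/b+qn/b+1\le4D/b.$$

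On other score vectors, the policy falls back to full scoring if needed.

**Fixed-batch cost.** Condition on the marks and fix a marked category. Changing the zero in its window to one makes it win. That zero is therefore revealed with probability at least $1/3$.

Now fix the random seed and all other categories' scores. Run the policy with an all-one window, and order the window positions by when they are revealed, breaking ties arbitrarily. The actual run agrees with this run until it reveals the zero. If it reveals the zero and at most $d/6$ window positions in total, the zero must lie among the first $\lfloor d/6\rfloor$ positions in this order. That has probability at most $1/6$.

Averaging, the policy reveals at least $d/36$ positions of each marked window in expectation. Apply Lemma 3 to the windows with $\alpha=1/36$. By (5), the expected cost is at least

$$\alpha^2\frac{D/2}{3b/\Gamma}\ge\frac{\alpha^2}{24}\,\Gamma\,\mathbb ET.\qquad\square$$

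## C Extremal and Sampled Histograms

### C.1 Proof of Theorem 2(a)

The upper bound is (3), and $b=1$ is trivial. Otherwise take $b$ categories of size $N=\lfloor\min\{K/b,\sqrt b\}\rfloor$, and let the other responses abstain. Then $D_b\le3b$, so $\gamma_b\ge\min\{N/3,\sqrt{b/3}\}\ge N/3$. □

### C.2 Upper bound in Theorem 2(b)

Write $Z_x$ for the count of answer $x$ and $\mu_x$ for its mean. Answers of mean zero can be ignored, and an answer of mean $K$ makes the claim trivial. For a binomial count $Z$ of mean $\mu$,

$$\frac{\Pr(Z=i+1)}{\Pr(Z=i)}=\frac{\mu}{i+1}\cdot\frac{K-i}{K-\mu}.\tag{6}$$

Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). In particular, if $X$ counts the answers in a fixed finite set with $Z_x\ge s$, then

$$\operatorname{Var}X\le\mathbb EX,\qquad
\mathbb Ee^{\tau X}\le\exp\bigl((e^\tau-1)\mathbb EX\bigr)\quad(\tau\in\mathbb R).\tag{7}$$

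**Lemma 4** (Sampled counts are spread out)**.** *For every $\lambda\ge\Lambda$, there is a nonnegative integer random variable $Y$ with $\mathbb EY\le Ke^{-2\lambda}$ such that, with probability at least $1-1/K$,*

$$\Gamma\le C(b\lambda)^{1/3}+2Y/b.$$

*Proof.* If $\lambda\ge\sqrt b$, use (3) and $Y=0$. Otherwise $\ln K\le\lambda+\frac43\ln b\le3\sqrt b$.

**Outliers.** The function $\varphi(s)=s-3\sqrt{s\lambda}$ is increasing wherever it is positive. Set

$$Y=\sum_xZ_x\mathbb 1[\varphi(Z_x)>\mu_x].$$

For a given $x$, let $u>9\lambda$ solve $\varphi(u)=\mu_x$. Then $u-1-\mu_x\ge2\sqrt{u\lambda}$. Size-biasing and Chernoff's inequality give

$$\mathbb E\bigl[Z_x\mathbb 1[Z_x>u]\bigr]
=\mu_x\Pr\bigl(\mathrm{Bin}(K-1,\mu_x/K)>u-1\bigr)
\le\mu_x\exp\Bigl(-\frac{(u-1-\mu_x)^2}{2(u-1)}\Bigr)
\le\mu_xe^{-2\lambda}.$$

Summing proves the bound on $\mathbb EY$.

**Shifting a threshold.** Fix an integer $s\in[100\lambda,K/2]$. Put $\eta=\sqrt{\lambda/s}\le1/10$ and $h=\lfloor1/\eta\rfloor$, so that $1/(2\eta)\le h\le\eta s$.

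Suppose $\mu_x\ge\varphi(s)=(1-3\eta)s$. The ratio (6) increases with the mean. For $s\le i<s+2h$, it is therefore at least

$$\frac{1-3\eta}{1+2\eta}\Bigl(1-\frac{5\eta s}{K-s}\Bigr)\ge(1-5\eta)^2\ge4^{-10\eta}.$$

Thus $\Pr(Z_x=i+h)\ge4^{-10}\Pr(Z_x=i)$ for $s\le i<s+h$. It follows that

$$\Pr(Z_x\ge s)\le(1+4^{10})\Pr(Z_x\ge s+h).$$

Among answers with $\mu_x\ge\varphi(s)$, let $X_s$ count those with $Z_x\ge s$, and let $X'_s$ count those with $Z_x\ge s+h$. By (7) with $\tau=\pm1$, each of

$$X_s\le2\mathbb EX_s+2\ln K,\qquad X'_s\ge\tfrac12\mathbb EX'_s-2\ln K$$

fails with probability at most $K^{-2}$. With probability at least $1-1/K$, simultaneously for all such $s$,

$$X_s\le C(X'_s+\ln K).\tag{8}$$

**Bounding each term.** Assume (8), fix $j\ge2$, and put $s=N_j\le K/2$. Since $\min\{y,z\}\le y^{1/3}z^{2/3}$,

$$\gamma_j\le(bs)^{1/3}(j/D_j)^{2/3}.\tag{9}$$

If $s<100\lambda$, use $j\le D_j$ in (9). Otherwise, each of the $j$ largest categories is counted by $X_s$ or contributes at least $s$ to $Y$. Hence $j\le X_s+Y/s$.

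If $j\le2Y/s$, then $\gamma_j\le js/D_j\le2Y/b$. In the remaining case, $j\le2X_s$. The definition of $D_j$ gives

$$D_j\ge s+h(X'_s-1)\ge hX'_s,\qquad D_j\ge b+s\ge2\sqrt{bs}.$$

By (8),

$$\frac{j}{D_j}\le C\Bigl(\frac1h+\frac{\ln K}{\sqrt{bs}}\Bigr)\le C\sqrt{\lambda/s}.$$

Substitution in (9) finishes the proof. □

Take $\lambda=\Lambda$. Then $\mathbb EY\le b^{4/3}$. The exceptional event contributes at most one to $\mathbb E\Gamma$, because $\Gamma\le K$. Thus $\mathbb E\Gamma\le C(b\Lambda)^{1/3}$, and (3) gives $\mathbb E\Gamma\le C\Phi$.

### C.3 Lower bound in Theorem 2(b)

Let $r=\lfloor\epsilon\Phi\rfloor$, where $\epsilon\le1/3$ is a sufficiently small absolute constant. If $r<5$, the bound $\Gamma\ge1$ suffices. Otherwise put

$$h=\min\{r,\lfloor b/r^2\rfloor\}\ge1,\qquad \mu=hr,\qquad s=\mu+r.$$

Then $\sqrt\mu\le r\le\mu\le K/5$ and $s\le b$. Give each of $m=\lfloor K/\mu\rfloor$ answers probability $\mu/K$, and let the remainder abstain. Write $\pi=\Pr(Z_x\ge s)$.

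**Enough counts reach the threshold.** The integer $\mu$ is a mode of $Z_x$, so Chebyshev's inequality gives $\Pr(Z_x=\mu)\ge\kappa/\sqrt\mu$. For $\mu\le i<\mu+2r$, the ratio (6) is at least $e^{-3r/\mu}$. Summing over the $r$ values starting at $s$ gives

$$\pi\ge\kappa e^{-6r/h}.$$

Since $r/h\le\max\{1,2r^3/b\}\le1+2\epsilon^3\Lambda$, we obtain $\pi\ge\kappa e^{-\Lambda/2}$, with $\kappa$ independent of $\epsilon$.

Also $Ke^{-\Lambda/2}\ge b\Phi/2$. For $\Lambda=1$, this follows from $\Phi\le K/b$. For $\Lambda>1$, the left side is $b^{4/3}e^{\Lambda/2}\ge b(b\Lambda)^{1/3}$. For sufficiently small $\epsilon$, therefore,

$$m\pi\ge\frac{K\pi}{2hr}\ge\frac bh\ge r^2\ge25.\tag{10}$$

**Those counts are close together.** For $i\ge s$, the ratio (6) is at most $\mu/s=h/(h+1)$. Hence

$$V=\sum_x(Z_x-s+1)_+\quad\text{satisfies}\quad \mathbb EV\le(h+1)m\pi\le2hm\pi.$$

Let $j$ be the number of counts at least $s$. By (7), (10), and the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $j\ge m\pi/2$ and $V\le8hm\pi$. On this event,

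$$D_j\le b+s+V\le10hm\pi\le20hj.$$

Consequently,

$$\gamma_j\ge\min\left\{\frac{s}{20h},\sqrt{\frac{b}{20h}}\right\}\ge\frac r{20}.$$

Thus $\mathbb E\Gamma\ge r/40\ge\kappa\Phi$. □

## D I.i.d. Answer–Score Pairs

### D.1 Proof of Theorem 3(a)

Apply Lemma 4 with $\lambda=\ln K$. With probability at least $1-2/K$, we have $Y=0$ and $\Gamma\le C(b\ln K)^{1/3}$. On the remaining event, the cost is at most $K$. Theorem 1(a) bounds the expected cost by $C(b\ln K)^{1/3}\mathbb E\omega+2$. Lemma 1 gives $\mathbb E\omega\le\mathrm{OPT}(P)$. □

### D.2 Proof of Theorem 3(b)

Put

$$\epsilon=(6\ln b/b)^{1/3},\qquad\mu=\epsilon b,\qquad m=\lceil\epsilon^{-2}\rceil.$$

Give each answer $0,\dots,m$ probability $\mu/K$, and let the remainder abstain. This is feasible for large $b$, because $(m+1)\mu\le3b/\epsilon\le b^{4/3}$.

Before sampling, mark each answer $1,\dots,m$ independently with probability $\epsilon$. Answer 0 always scores $1-4\epsilon$, marked answers score $1-8\epsilon$, and unmarked answers score zero. Each marking defines one i.i.d. law.

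By Chernoff's inequality, all counts lie in $[(1-\epsilon)\mu,(1+\epsilon)\mu]$ except with probability at most $2(m+1)b^{-2}\le1/b$. On this event, answer 0 has total in

$$[(1-5\epsilon)\mu,\ (1-3\epsilon)\mu].$$

Every marked total is at most $(1-7\epsilon)\mu$, so answer 0 wins.

**Fixed batches.** After $k$ scores, a marked answer has upper bound at least $(1-\epsilon)\mu-8\epsilon k$. A certificate therefore needs $k\ge\mu/4$, which is at least one eighth of that answer's responses.

Condition on an answer sequence in the event above. The marks remain independent of the partition. Apply Lemma 3 with $q=\epsilon$, $d=2\mu$, $n\ge m\mu/2$, and $\alpha=1/8$. The conditional expected cost is at least $\epsilon m/384\ge1/(384\epsilon)$.

**Regrouping.** Score up to $\lceil7\epsilon\mu\rceil$ responses of each answer. Then finish every answer that showed a positive score. The first stage uses at most $24b$ responses. The second uses at most $(1+\epsilon m)\mu\le3b$ in expectation.

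On the event above, unmarked upper bounds are now at most $(1-6\epsilon)\mu$, so we have a certificate. Otherwise, score everything. The eligible count is binomial with mean at most $b^{4/3}$. By Cauchy–Schwarz, this fallback adds $O(b^{1/3}b^{-1/2})$ expected calls. □

### D.3 Proof of Theorem 3(c)

Give answers $x$ and $y$ probability $1/b$ each, and spread the remainder evenly over $K^3$ other answers. Answer $x$ scores one, and all others score zero.

Scoring $x$ and $y$ takes at most three calls in expectation. It gives a certificate unless $Z_x\le1$ or another answer repeats. These events have probability $O(b^{-2})$, and full scoring costs $b$. Hence $\mathrm{OPT}(P)=O(1)$.

If $Z_x\ge1$, a certificate containing $k_x$ and $k_y$ scores from these answers must satisfy $k_x\ge Z_y-k_y$. Therefore

$$\mathbb E(k_x+k_y)\ge b-b^2e^{-b}\ge b/2.$$

Mark each position whose answer is $x$ or $y$. Lemma 3, with $n=b^2$, $d=1$, $q=2/b$, and $\alpha=1/4$, gives expected cost at least $b/24$. □

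## E Imposed Partitions

### E.1 A covering lemma

For a family $F$ of blocks, let $n_c(F)$ be the number of its responses in category $c$.

**Lemma 5** (Six families)**.** *For any set $A$ of categories and any $B\ge1$, there are families $F_1,\dots,F_6$, each of at most $B$ blocks, with this property. For every family $O$ of at most $B$ blocks, at most $0.84|A|$ categories $c\in A$ satisfy $n_c(O)>\max_i n_c(F_i)$.*

*Proof.* Consider the zero-sum game on these families with payoff $\sum_{c\in A}\operatorname{sgn}(n_c(O)-n_c(F))$. It is antisymmetric, so its value is zero. There is therefore a random family $F$ such that, for every $O$,

$$\sum_{c\in A}\Pr\bigl(n_c(O)>n_c(F)\bigr)\le|A|/2.$$

Let $v_c$ be the least integer with $\Pr(n_c(F)\le v_c)\ge2/3$. For every $O$, at most $3|A|/4$ categories have $n_c(O)>v_c$.

Take six independent copies of $F$. For some outcome, at most $(2/3)^6|A|$ categories fall below $v_c$ in all six. Finally, $3/4+(2/3)^6<0.84$. □

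### E.2 Proof of Theorem 4(a)

**Policy.** Run the following epoch for $B=1,2,4,\dots$. Retain all revealed scores, and stop as soon as there is a certificate. Categories are ranked by their current upper bounds, and each response inherits its category's rank.

1. Let $A$ contain the highest $bB+1$ categories, or all categories if there are fewer. While $|A|>17B$, open any unopened blocks in the six families of Lemma 5, and retain the highest $\lfloor0.84|A|\rfloor+1$ members of $A$.
2. For $g=2^{\lfloor\log_2b\rfloor},\dots,2,1$, repeat the following $19B$ times. Choose an unopened block whose $g$th highest response ranks highest. Make a second choice in the same way, ignoring responses of the category with highest lower bound. Open the chosen blocks. Skip a choice if no block has $g$ responses to consider.

Each iteration of step 1 reduces $A$ to at most $0.9$ of its size. An epoch therefore costs $O(B\ln(2b))$.

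**Benchmark.** Work in the replay of Lemma 1. Let $O$ be a smallest family of blocks for which the prefixes of lengths $o_c=n_c(O)$ form a certificate. Every exact policy costs at least $|O|$ in this replay. It suffices to show that any epoch with $B\ge|O|$ finishes.

Let $a$ be the winner, $\theta$ its sum in this certificate, and $k_c$ the current number of scores from category $c$. Call $c\ne a$ *active* if $U_c\succ\theta$, and call $a$ active if $k_a<o_a$. Three facts follow directly:

- Every active category has $k_c<o_c$, and inactive categories stay inactive.
- The active competitors together with $a$ form an initial segment of the ranking.
- If no category is active, (1) holds.

**Step 1.** At most $bB$ competitors are active, since each appears in $O$. Initially, $A$ therefore contains them and $a$. After the six families are opened, any active competitor has $o_c>k_c\ge\max_i n_c(F_i)$. By Lemma 5, the retained set still contains them and $a$. Step 1 thus ends with at most $17B$ active categories.

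**Step 2.** If $a$ is active, the active categories form an initial segment of the ranking. If $a$ is inactive, then $L_a\ge\theta\succ L_c$ for every $c\ne a$. In that case the second choice ignores $a$, and the active categories form an initial segment of what remains. Thus, whenever an unopened block contains at least $g$ responses from active categories, one of the two choices does too.

Consider the nonincreasing potential

$$\Psi=\sum_{c\text{ active}}(o_c-k_c).$$

It is at most the number of active responses in unopened blocks of $O$.

Suppose stage $g$ begins with fewer than $2g$ active responses in every unopened block, as holds at the first stage. Then $\Psi<2gB$. While some unopened block has at least $g$ active responses, each repetition either deactivates a category or reduces $\Psi$ by at least $g$. The first happens at most $17B$ times, and the second fewer than $2B$ times. The stage therefore ends with fewer than $g$ active responses in every unopened block.

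By induction, $\Psi=0$ after stage 1, so no category is active. Summing over epochs gives cost $O(|O|\ln(2b))$. Taking expectations proves the claim. □

### E.3 Proof of Theorem 4(b)

Let $k$ be the largest integer with $(k+1)(40k^2)^k\le b$, and put $\Delta=40k^2$. Then $k=\Theta(\ln b/\ln\ln b)$.

**Pool and partition.** A *cluster* has $m=\Delta^k$ categories. For every chain $A_0\supset\dots\supset A_k$ of its categories with $|A_i|=\Delta^{k-i}$, create $r$ blocks. Each contains $\Delta^i$ responses from every category whose deepest set in the chain is $A_i$. Its size is at most $(k+1)\Delta^k\le b$.

By symmetry, all categories have the same size $N$, which is proportional to $r$. Take $N$ disjoint clusters. Add one category of $N$ responses, each in its own block and each with score $1-1/(2N)$. We take $r$ sufficiently large with $k$ fixed.

**Score laws.** Assign the cluster categories independent levels in $\{0,\dots,k\}$, with $\Pr(\text{level}\ge i)=\Delta^{-i}$. At level $i$, scores are independently zero with probability $\min\{1,k^2\Delta^{-i}\}$ and one otherwise.

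With probability tending to one as $r\to\infty$, every cluster category contains a zero. The added category then wins with total $N-1/2$, and every certificate must reveal a zero in each competitor.

**A policy that knows the levels.** Open the $N$ singleton blocks. In a cluster, let $m_i$ count the categories of level at least $i$, and set

$$H=\max_i\lceil m_i/\Delta^{k-i}\rceil\le m.$$

Each $m_i$ has mean $\Delta^{k-i}$ and variance at most its mean. Hence $\mathbb EH\le2+\sum_{i=0}^k\Delta^{-i/2}\le4$.

Deal the categories cyclically, in decreasing order of level, into $H$ groups. Each group has at most $\Delta^{k-i}$ categories of level at least $i$. Some chain therefore places every member of the group in the set indexed by its level.

Open one fresh block for each of these $H$ chains. This reveals a zero in every category except with probability at most $me^{-k^2}\le1/2$, for large $k$. The attempt can be repeated $\lfloor r/m\rfloor$ times, at expected cost at most eight per cluster. If every attempt fails in some cluster, score the whole pool. That event is exponentially unlikely in $r$, while the pool size is polynomial in $r$. The total expected cost, averaged over levels, is at most $10N$ for large $r$.

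**A policy that does not know the levels.** Fix a cluster, and let step $t$ be the $t$th block opened in it. Call a category *quiet* before step $t$ if it has shown at most $2\Delta^{t-1}$ scores, all equal to one.

Given the history, the posterior level of a category depends only on its own revealed scores. For $1\le t\le k-1$, a quiet category has level $k$ with posterior probability at most

$$\frac{\Delta^{-k}}{\Delta^{-t}(1-2k^2/\Delta)}\le2\Delta^{t-k}.$$

A block contains more than $\Delta^t$ responses from exactly $\Delta^{k-t-1}$ categories. Thus the probability that a quiet level-$k$ category receives more than $\Delta^t$ scores at some step $t\le k-1$ is at most $2k/\Delta\le1/20$.

The probability that any level-$k$ category shows a zero among its first $2\Delta^{k-1}$ revealed scores is at most

$$m\Delta^{-k}\cdot2k^2/\Delta=1/20.$$

A level-$k$ category exists with probability at least $1-1/e$. Outside the two exceptional events, induction shows that it stays quiet through step $k-1$, because $2\Delta^{t-1}+\Delta^t\le2\Delta^t$.

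For large $r$, an exact policy therefore opens at least $k$ blocks in this cluster with probability at least $1/2$. Summing over clusters gives expected cost at least $Nk/2$. For some fixed assignment of levels, its expected cost is at least $k/20$ times that of the informed policy. □
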